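# Lower Bounds for Sample-Separable Robust PCA via Moment Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Online robust PCA replaces a convex batch program by an average of per-sample losses over a small shared parameter. Its global guarantee requires the stationary points it reaches to be optimal. We ask how many parameters this takes when the loss, the parametrization and the decoder may all be redesigned. For bounded, otherwise arbitrary weighted data in $\mathbb R^p$, the answer is essentially $p^2$ in two general classes of losses, even if the batch program has a rank-one solution.

Every coercive subanalytic loss with locally Lipschitz gradient and at most $p^2/64-p/8$ parameters has, on some such data, a second-order stationary point whose output has squared correlation at most $16/p$ with the target direction. Smooth losses with polynomially bounded radius and Lipschitz constants need $\Omega(p^2/\log p)$ parameters to exclude such points at inverse-polynomial tolerance, even when the batch solution is unique and has an inverse-polynomial objective gap. In both classes $p^2$ parameters suffice. Without the sparse term, $p$ parameters suffice in the first class. The bounds are worst-case, and the hard instances are densely corrupted.

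## 1 Introduction

Principal Component Pursuit (PCP) [2] splits a $p\times n$ data matrix into a low-rank part and a sparse part by convex optimization. Its nuclear norm couples the samples. Feng, Xu and Yan [1] removed this coupling by factoring the low-rank part. Their method, OR-PCA, minimizes an average of per-sample losses over a $p\times r$ basis and stores $O(pr)$ numbers. They argue that it reaches the batch optimum if the data are bounded, the optimum has rank $r$, and the basis has full rank.

The argument asks for three properties at once: the objective is an average over samples, the parameter is small, and local optimality conditions imply global optimality. Without the sparse term all three hold. With it, one may hope to secure them by adding columns, smoothing the loss, changing the regularizer or introducing auxiliary variables.

We show that, under standard regularity assumptions, no such design works for all bounded data with substantially fewer than $p^2$ parameters. We allow losses that have no relation to matrix factorization, followed by an arbitrary decoder. We require correctness only when PCP has a rank-one solution and all its solutions are close to that one. The output need only beat a random guess by a constant factor.

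We prove two lower bounds. The first is $\Omega(p^2/\log p)$, for approximate second-order stationarity of smooth losses whose radius, Lipschitz constants and inverse tolerance are polynomial. The second is $\Omega(p^2)$, for exact second-order stationarity of coercive subanalytic losses with locally Lipschitz gradient. It assumes no quantitative bounds, so unlimited precision does not help in that class. A square factor, with smoothing in the first case, attains $p^2$.

These results concern optimization landscapes and agreement with the batch solution. They do not bound the memory of arbitrary streaming algorithms, and they do not rule out small formulations for incoherent data with sparse corruption.

## 2 Related Work

OR-PCA [1] builds on online dictionary learning [3]. Stationary points of the factored problem are known to be optimal under an additional spectral condition on the residual [4]. Under incoherence and sparsity assumptions, there are recovery guarantees for suitably initialized online methods [5] and local optimality results for factored objectives [6]. Our instances lie outside those models.

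For the Burer–Monteiro factorization [7], rank-deficient second-order stationary points are optimal [8], and approximate versions of this fact are known [9]. Our upper bounds use these arguments. Spurious points can persist at large widths [9, 10, 11]. The closest results are those of Ouyang, Pong and Yue [12] and McRae and Zhang [13], who give sharp thresholds for nuclear-norm regularized problems. In particular, by [12], no width below the full dimension works for all condition numbers. These lower bounds concern one parametrization of a given cost. Levin, Kileel and Boumal [14] study general smooth parametrizations, again composed with the original cost. We know of no earlier lower bound for robust PCA that ranges over nonconvex losses, parametrizations and decoders together.

Our starting point comes from dimension lower bounds for *convex* surrogate losses [15, 16]: distributions with the same expected gradient at a point agree on whether it is stationary. Moment matching is also standard in statistical query lower bounds [17], which have been used against convex relaxations [18]. Nonconvexity creates a further difficulty. A Hessian in $O(p)$ variables already has order $p^2$ entries, as many as the optimality conditions of PCP, so a direct count of constraints gives no obstruction. We show instead that the parameter itself must carry quadratically much information.

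## 3 Problem Formulation

### 3.1 Notation

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $B_R$ is the closed ball of radius $R$ about the origin. Throughout, $p=8k$, $\kappa\in(0,1]$ and $\delta\in(0,1/8]$. A *data distribution* is a finitely supported probability measure on $\mathcal Z=[-3,3]^p$.

### 3.2 The Batch Objective

The batch problem of [1] is
$$\min_{X,E}\ \tfrac12\|Z-X-E\|_F^2+\lambda_1\|X\|_*+\lambda_2\|E\|_1. \tag{1}$$
Rescale so that $\lambda_2=1$ and put $\kappa=\lambda_1^2/n$. The usual ratio $\lambda_2/\lambda_1=1/\sqrt n$ gives $\kappa=1$. The choice $\lambda_1=\lambda_2$ in [1] gives $\kappa=1/n$. Define
$$h(z,M)=\max_{\|u\|_\infty\le1}\ \langle u,z\rangle-\tfrac12u^T(I+M)u,\qquad F_D(M)=\mathbb E_{z\sim D}\,h(z,M)+\tfrac\kappa2\operatorname{tr}M. \tag{2}$$
The function $F_D$ is convex, and we always minimize it over $M\succeq0$. By duality,
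$$h(z,LL^T)=\min_{r,e}\ \tfrac12\|z-Lr-e\|^2+\tfrac12\|r\|^2+\|e\|_1.$$
So for an empirical distribution, $F_D(LL^T)$ is the empirical cost of [1] after rescaling $L$. By the variational formula for the nuclear norm, the minimizers of $F_D$ are the matrices $(XX^T/\kappa n)^{1/2}$ with $X$ optimal in (1). We take (2) as the batch problem for every data distribution.

**Definition 1.** A data distribution $D$ is a *rank-one instance* with unit *direction* $w$ and *gap* $\gamma\ge0$ if $F_D$ has a minimizer of rank one and, for all $M\succeq0$,
$$F_D(M)\le\min F_D+\gamma\quad\Longrightarrow\quad\|M-\tfrac12ww^T\|_F\le\delta.$$

The leading eigenvector of any such $M$ has squared correlation at least $1-4\delta$ with $w$. A random unit vector has expected squared correlation $1/p$.

### 3.3 Sample-Separable Formulations

A *formulation with $d$ parameters* consists of a loss $\phi:\mathcal Z\times\mathbb R^d\to\mathbb R$ and an arbitrary decoder $\psi$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^p$. Its objective is $\Phi_D(\theta)=\mathbb E_{z\sim D}\,\phi(z,\theta)$. Regularizers are absorbed into $\phi$. Both maps may depend on $p,\kappa,\delta$, but not on $D$. We consider two classes.

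- A formulation is *$(R,\Gamma)$-smooth* if each $\phi(z,\cdot)$ is $C^2$, its gradient and Hessian are $\Gamma$-Lipschitz on $B_R$, and $\Phi_D$ has a local minimizer in $B_R$ for every data distribution $D$. Here $R,\Gamma>0$. No regularity in $z$ is required.
- A formulation is *tame* if $\phi$ is continuous with subanalytic graph, each $\phi(z,\cdot)$ has a locally Lipschitz gradient, and $\min_z\phi(z,\theta)\to\infty$ as $\|\theta\|\to\infty$. Semialgebraic and real-analytic functions are subanalytic. The empirical cost of OR-PCA is tame at every width.

For a $C^2$ objective, $\theta$ is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) if $\|\nabla\Phi(\theta)\|\le\varepsilon$ and $\nabla^2\Phi(\theta)\succeq-\varepsilon I$.

For a tame objective, $\theta$ is an *SOSP* if $\nabla\Phi(\theta)=0$ and there are points $\theta_j\to\theta$ at which $\nabla\Phi$ is differentiable, with $\liminf_j\lambda_{\min}(\nabla^2\Phi(\theta_j))\ge0$. For $C^2$ objectives this is the usual notion.

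## 4 Parameter Bounds for Robust PCA

**Theorem 1** (Smooth formulations). *There is an absolute constant $c$ such that the following holds for all sufficiently large $p=8k$, with $\gamma=(\kappa\delta/p)^c$. For every $(R,\Gamma)$-smooth formulation with $1\le d\le p^2/2$, there is a rank-one instance $D$ with direction $w$ and gap $\gamma$ such that $F_D$ has a unique minimizer and $\Phi_D$ has an $\varepsilon$-SOSP $\theta\in B_R$ with*
$$\langle\psi(\theta),w\rangle^2\le\frac{16}{p},\qquad \varepsilon=4R\Gamma\cdot2^{-p^2/(1024d)}.$$

Suppose that $R$ and $\Gamma$ are polynomial in $p$. Then excluding such points at inverse-polynomial tolerance requires $d=\Omega(p^2/\log p)$. If $d=O(p)$, the spurious point is stationary to exponential accuracy, although the batch problem has a gap that is inverse-polynomial in $p/(\kappa\delta)$.

**Theorem 2** (Tame formulations). *Let $p=8k$. For every tame formulation with $d\le p^2/64-p/8$, there is a rank-one instance $D$ with direction $w$ and gap $0$ such that $\Phi_D$ has an exact SOSP $\theta$ with $\langle\psi(\theta),w\rangle^2\le16/p$.*

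In Theorem 2 we do not claim a unique batch minimizer. One minimizer has rank one, and all lie within $\delta$ of $\frac12ww^T$.

**Theorem 3** (Upper bounds).

*(a) The formulation $\Phi_D(L)=F_D(LL^T)$ with $L\in\mathbb R^{p\times p}$ is tame. For every $D$ and every SOSP $L$, the matrix $LL^T$ minimizes $F_D$.*

*(b) For each $\gamma\in(0,1]$ there are an $(R,\Gamma)$-smooth formulation over $L\in\mathbb R^{p\times p}$ and an $\varepsilon>0$, with $R,\Gamma,1/\varepsilon\le(p/\kappa\gamma)^{O(1)}$, such that for every $D$, every $\varepsilon$-SOSP $L\in B_R$ satisfies $F_D(LL^T)\le\min F_D+\gamma$.*

*(c) Remove the sparse term, that is, drop the constraint on $u$ in (2). If the resulting $F_D$ has a minimizer of rank at most $r$, then every SOSP of $F_D(LL^T)$ over $L\in\mathbb R^{p\times r}$ gives a minimizer.*

With the leading eigenvector of $LL^T$ as decoder, Theorem 2 is therefore tight up to a constant, and Theorem 1 up to a logarithm. For tame formulations and rank-one solutions, the sparse term raises the required number of parameters from at most $p$ to $\Theta(p^2)$.

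The proof of [1, Theorem 6] deduces optimality of the regularized objective from stationarity and full rank. It uses a bound $\|W\|_2\le1$, in equation (8.7) of its supplement, that is not verified there. Theorem 2 shows that for weighted samples the conclusion fails even at second-order stationary points, and that no tame redesign with $o(p^2)$ parameters makes all such points correct.

## 5 Proof Sketch

We construct a reference distribution $D_0$ and take a minimizer of $\Phi_{D_0}$. We then reweight $D_0$ into rank-one instances with many orthogonal directions, keeping the gradient and Hessian at that point. A single decoded vector cannot correlate with all these directions.

There are four steps: (I) embed semidefinite feasibility problems in PCP; (II) build a system that selects one of $k$ directions; (III) match moments for a finite parameter set; (IV) match moments for real parameters. Full proofs are in the supplementary material.

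**Step I.** Let $q=p/2$. For a symmetric $q\times q$ matrix $Y$, put $\widehat Y=\begin{pmatrix}Y&Y\\Y&Y\end{pmatrix}$. A *constraint* is a triple $\omega=(i,\sigma,b)$ with $i\in[q]$, $\sigma\in\{0,\pm1\}^q$, $\sigma_i\ne-1$ and $|b|\le1$. It demands $(Y\sigma)_i\le b$, and its violation is $\operatorname{viol}_\omega(Y)=((Y\sigma)_i-b)_+$.

Define $s_\omega\in\{\pm1\}^p$ by setting coordinates $(j,q+j)$ to $(\sigma_j,\sigma_j)$ if $\sigma_j\neq0$, and to $(1,-1)$ otherwise. Then $(s_\omega)_i=1$ and $(\widehat Ys_\omega)_i=2(Y\sigma)_i$. The sample $z_\omega$ is $3s_\omega$ with coordinate $i$ replaced by $1+2b$.

**Lemma 1** (Embedding). *Let $\alpha=\kappa/(3p^2)$ and $K=10p^2/\kappa$. For each subspace $V\subset\mathbb R^q$ and probability vector $\pi$ on finitely many constraints, there is a data distribution $D=D(V,\pi)$ with the following properties.*

*(a) It is the sum of masses $\alpha\pi_\omega$ at the points $z_\omega$ and a measure on $\{\pm3\}^p\cup\{0\}$. The latter depends only on $V$ and, continuously, on $Q=\sum_\omega\pi_\omega s_\omega s_\omega^T$.*

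*(b) Suppose $v\in V$, $\|v\|_1\le1$, and $vv^T$ satisfies all constraints of positive weight. Then $\widehat{vv^T}$ minimizes $F_D$. Moreover, if $F_D(M)\le\min F_D+\gamma$ with $0\le\gamma\le1$, then some $Y\succeq0$ with range in $V$ satisfies*
$$\|M-\widehat Y\|_F\le K\sqrt\gamma,\qquad\sum_\omega\pi_\omega\operatorname{viol}_\omega(Y)\le K\sqrt\gamma.$$

The subspace $V$ affects only the weights on $\{\pm3\}^p\cup\{0\}$. No individual sample reveals it.

**Step II.** Put $l=2k-1$ and name the $q=4k$ coordinates $x_1,\dots,x_k,y_1,\dots,y_l,f_1,\dots,f_k,o$. The vectors $w_a=(e_{x_a},e_{x_a})/\sqrt2$, $a\in[k]$, are orthonormal. For a nonnegative $k\times l$ matrix $C$, let
$$\zeta=\frac{\delta}{6p},\qquad\eta=\frac{\zeta}{1+l\max_{ij}C_{ij}}.$$
Let $V_C$ be the subspace defined by
$$v[f_i]=\eta\Big(v[x_i]-\sum_jC_{ij}v[y_j]\Big)\quad(i\in[k]),\qquad v[o]=\eta\sum_iv[x_i].$$
The *structural constraints* are
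$$Y[x_i,f_i]\le0\quad(i\in[k]),\qquad\sum_iY[o,x_i]=\frac\eta4,\qquad Y[j,j]\le\zeta^2\quad(j\notin\{x_1,\dots,x_k\}). \tag{3}$$
The equality counts as two constraints, so there are $4k+2\le p$ in total.

**Lemma 2** (Selection). *Fix $a\in[k]$.*

*(a) Suppose $y\in[-\zeta,\zeta]^l$ and $(Cy)_a=1/2$. The vector $v\in V_C$ with $x$-part $e_a/2$ and $y$-part $y$ has $\|v\|_1\le1$, and $vv^T$ satisfies (3).*

*(b) Suppose $Y\succeq0$ has range in $V_C$, violates each constraint in (3) by at most $\eta\zeta^2$, and satisfies*
$$\sum_jC_{ij}Y[x_i,y_j]\le\zeta^2\qquad\text{for all }i\ne a. \tag{4}$$
*Then $\|\widehat Y-\frac12w_aw_a^T\|_F\le\delta/2$.*

The reference distribution will contain constraints that imply (4) for every row $i$. To select $w_a$, we release row $a$ without changing the relevant moments.

**Step III.** Each row of $C$ hides a random subset of $[l]$. Carathéodory's theorem thins the constraints of a row while preserving their moments. The surviving constraints are exponentially unlikely to obstruct the hidden subset.

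**Theorem 4** (Finite parameter sets). *Let $p$ and $\gamma$ be as in Theorem 1. Let $g:\mathcal Z\times\Theta\to\mathbb R^m$ be arbitrary, with $\log_2|\Theta|\le k^2/16$ and $m\le p^4/2$. There is a data distribution $D_0$ such that, for each $\theta\in\Theta$, more than $k/2$ indices $a$ have the following property. For every $\nu>0$, some rank-one instance $D$ with direction $w_a$, gap $\gamma$ and a unique minimizer satisfies $\|\mathbb E_Dg(z,\theta)-\mathbb E_{D_0}g(z,\theta)\|\le\nu$.*

**Step IV.** One real parameter can hold arbitrarily many bits, so we now hide $kl$ orders of magnitude. A constraint can be replaced by much looser ones unless the parameter singles out its scale, and $d$ parameters can single out only $d$ suitably chosen scales. Below, *definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$.

**Lemma 3** (Extrapolation). *Let $\Theta\subset\mathbb R^d$, let $G:\Theta\times(0,1]\to\mathbb R^m$ be definable, and let $\Lambda\ge2$. Put $b_\tau=(4\Lambda)^{-\tau}$ and $\xi_\nu=\Lambda(1+\nu2^{-m})$ for $\nu\in[2^m]$. There are constants $A,B>0$ such that, for every $\theta$ and all but at most $B$ integers $\tau\ge1$,*
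$$G(\theta,b_\tau)=\sum_\nu c_\nu G(\theta,\xi_\nu b_\tau)\quad\text{for some }c_\nu\in[-A,A]. \tag{5}$$

**Theorem 5** (Real parameters). *Let $g:\mathcal Z\times\Theta\to\mathbb R^m$ be definable, with $\Theta\subset\mathbb R^d$, $d\le k(k-1)$ and $m$ arbitrary. There are a data distribution $D_0$ and compact sets $\mathcal D_1,\dots,\mathcal D_k$ of data distributions, all supported in one finite set, such that:*

1. *Every member of $\mathcal D_a$ is a rank-one instance with direction $w_a$ and gap $0$.*
2. *For every $\theta\in\Theta$, more than $k/2$ of the sets $\mathcal D_a$ contain a $D$ with $\mathbb E_Dg(z,\theta)=\mathbb E_{D_0}g(z,\theta)$.*

Theorems 1 and 2 follow by taking $g$ to be the gradient and Hessian of the loss.

## 6 Conclusions

A rank-one batch solution does not allow a small, regular, sample-separable objective whose second-order stationary points are always informative. Tame formulations need $\Theta(p^2)$ parameters. Polynomially smooth formulations at inverse-polynomial tolerance need the same number up to a logarithm. A landscape guarantee of this kind with $O(pr)$ parameters and small $r$ must therefore assume more than bounded data and a low-rank optimum.

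In our instances, the batch solution treats all but at most one coordinate of each nonzero sample as corrupted. We leave open how the required number of parameters varies with incoherence and corruption level, and whether the spurious points can always be taken to be local minima.

# Supplementary Material

## A Proof of Lemma 1

**Construction.** Let $P$ be the orthogonal projector onto $V^\perp$ and let $N=\operatorname{diag}(2-P_{jj})\succeq I$. Put
$$S=\begin{pmatrix}P+N&P-N\\P-N&P+N\end{pmatrix}.$$
Its diagonal entries equal $2$, and its quadratic form at $(a,b)$ is $\|P(a+b)\|^2+(a-b)^TN(a-b)$. Hence $\ker S=\{(v,v):v\in V\}$ and $S\succeq2(I-\Pi)$, where $\Pi$ projects onto $\ker S$.

The matrix $\Delta=-\alpha(S+Q-3I)$ has zero diagonal and entries of size at most $3\alpha$. Let $D$ consist of the following atoms, each carrying a label $u$:

- mass $\alpha\pi_\omega$ at $z_\omega$, labelled $s_\omega$;
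- mass $2^{-p}(\kappa-3\alpha+\frac12s^T\Delta s)$ at $3s$, labelled $s$, for each $s\in\{\pm1\}^p$;
- mass $1-\kappa+2\alpha$ at $0$, labelled $0$.

The masses are nonnegative because $3\alpha+\frac32\alpha p^2\le\kappa$, and they sum to one. This proves (a).

For uniform $s$ we have $\mathbb E[\frac12(s^T\Delta s)ss^T]=\Delta$. Thus
$$\mathbb E_D\,uu^T=\alpha Q+(\kappa-3\alpha)I+\Delta=\kappa I-\alpha S.$$
Define the *defect* of a labelled atom as $h(z,M)-\langle u,z\rangle+\frac12u^T(I+M)u\ge0$. With $c_0=\mathbb E_D[\langle u,z\rangle-\frac12\|u\|^2]$, we obtain
$$F_D(M)=c_0+\tfrac\alpha2\langle S,M\rangle+\mathbb E_D[\text{defect}]\ge c_0. \tag{6}$$

**Optimality.** Take $M=\widehat{vv^T}$, so that $\langle S,M\rangle=0$. The atom at $0$ has no defect. An atom with a sign label has no defect if
$$u_j(z-u-Mu)_j\ge0\quad\text{for all }j,$$
since this is the optimality condition for $u$ in (2). If $z_j=3u_j$, the condition follows from $|(Mu)_j|\le2\|v\|_\infty\|v\|_1\le2$. At the special coordinate of $z_\omega$, it reads $2b-2(vv^T\sigma)_i\ge0$, which holds by assumption. Hence $F_D(M)=c_0=\min F_D$.

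**Near-minimizers.** Suppose $F_D(M)\le c_0+\gamma$. Since $h\ge0$ and $F_D(0)\le3p$, we have $\operatorname{tr}M\le8p/\kappa$. By (6), $\operatorname{tr}((I-\Pi)M)\le\gamma/\alpha$. Write $\Pi M\Pi=\widehat Y$, where $Y\succeq0$ has range in $V$. With $H=10p^{3/2}/\kappa$,
$$\|M-\widehat Y\|_F\le2\|(I-\Pi)M\|_F\le2\sqrt{\|M\|\gamma/\alpha}\le H\sqrt\gamma.$$

For $\omega=(i,\sigma,b)$, put $a_\omega=((Ms_\omega)_i-2b)_+$. Both $a_\omega$ and $1+M_{ii}$ are at most $H$. Using $u=s_\omega-(a_\omega/H)e_i$ in (2) shows that the defect of $z_\omega$ is at least $a_\omega^2/(2H)$. By (6) and Cauchy–Schwarz,
$$\sum_\omega\pi_\omega a_\omega\le\sqrt{2H\gamma/\alpha}\le K\sqrt\gamma.$$
Finally, $2\operatorname{viol}_\omega(Y)\le a_\omega+\sqrt p\,\|M-\widehat Y\|_F\le a_\omega+K\sqrt\gamma$. Averaging over $\pi$ proves (b). ∎

## B Proof of Lemma 2

(a) By the choice of $\eta$, every coordinate of $v$ other than $x_a$ has size at most $\zeta$. This gives $\|v\|_1\le1$ and the last group in (3). The first group holds because $v[f_a]=0$ and $v[x_i]=0$ for $i\ne a$. The equality holds because $v[o]=\eta/2$.

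(b) The rows of $Y$ lie in $V_C$. For $i\ne a$, therefore,
$$Y[x_i,x_i]=\sum_jC_{ij}Y[x_i,y_j]+Y[x_i,f_i]/\eta\le2\zeta^2.$$
By (3), the diagonal entries outside the $x$-block are also at most $2\zeta^2$. Moreover, $\sum_iY[o,x_i]=\eta\sum_{i,i'}Y[x_i,x_{i'}]$, so the double sum is within $\zeta^2$ of $1/4$.

Write $Y$ as a Gram matrix. Every vector except the one indexed by $x_a$ has length at most $2\zeta$. The sum of the $k$ vectors in the $x$-block has length within $2\zeta^2$ of $1/2$. So the vector indexed by $x_a$ has length within $2k\zeta$ of $1/2$. It follows that $|Y[x_a,x_a]-1/4|\le3k\zeta$ and that all other entries have size at most $2\zeta$. Hence
$$\|\widehat Y-\tfrac12w_aw_a^T\|_F\le2(3k\zeta+2q\zeta)=22k\zeta\le\delta/2.\qquad∎$$

## C Proof of Theorem 4

Let $t=\lceil32\log_2p\rceil$, and take $p$ large enough that $t\le k/2$ and $k>24$. For $i\in[k]$ and a $t$-subset $T\subset[l]$, let $\omega(i,T)$ be the constraint
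$$\sum_{j\in T}Y[x_i,y_j]\le0.$$

**Thinning.** Fix $\theta$ and $i$. Consider the mean of $(g(z_\omega,\theta),s_\omega s_\omega^T)$ for $\omega=\omega(i,T)$ with $T$ uniform. By Carathéodory's theorem, the same mean is attained by a probability vector $\mu_{\theta,i}$ on a family $\mathcal T_{\theta,i}$ of at most $m+p^2+1\le p^4$ sets. Fix these families for all $\theta$ and $i$.

**Hidden sets.** Choose $J_1,\dots,J_k$ independently and uniformly among the subsets of $[l]$ of size at least $k$. These are exactly half of all subsets.

Call row $i$ *blocked at $\theta$* if some $\lceil k/t\rceil$ members of $\mathcal T_{\theta,i}$, repetitions allowed, have a union that lies in $J_i$ and has at least $k/2$ elements. This has probability at most
$$(p^4)^{2k/t}\cdot2\cdot2^{-k/2}\le2^{1-k/4}.$$
For fixed $\theta$, the rows are independent. The probability that some $\theta$ has at least $k/2$ blocked rows is therefore at most
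$$2^{k^2/16}\cdot2^k\cdot2^{(1-k/4)k/2}=2^{3k/2-k^2/16}<1.$$
Fix sets $J_i$ for which this does not happen, and put $C_{ij}=(t/\zeta)\mathbf 1[j\in J_i]$.

Let $\pi_0$ spread weight $1/2$ uniformly over the structural constraints, and weight $1/(2k)$ uniformly over the constraints $\omega(i,\cdot)$ of each row. Set $D_0=D(V_C,\pi_0)$.

Now fix $\theta$ and an unblocked row $a$. Obtain $\pi_a$ by replacing the uniform distribution on row $a$ with $\mu_{\theta,a}$, and set $D_a=D(V_C,\pi_a)$. By Lemma 1(a), $g(\cdot,\theta)$ has the same mean under $D_a$ and $D_0$.

**A rank-one minimizer.** Start with $U=\emptyset$. While some $T\in\mathcal T_{\theta,a}$ with $T\subset J_a$ has at least $t/2$ elements outside $U$, add its elements to $U$. If $|U|$ reached $k/2$, it would do so within $\lceil k/t\rceil$ steps and row $a$ would be blocked. So the process ends with $|U|<k/2$. Define
$$\rho_j=\begin{cases}1&j\in J_a\setminus U,\\-1&j\in U,\\-t&j\notin J_a.\end{cases}$$
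Every $T\in\mathcal T_{\theta,a}$ either has an element outside $J_a$ or has more than half its elements in $U$. In both cases $\sum_{j\in T}\rho_j\le0$. On the other hand, $\sum_{j\in J_a}\rho_j=|J_a|-2|U|\ge1$, so $(C\rho)_a\ge t/\zeta$.

Lemma 2(a) thus applies to $y=\rho/(2(C\rho)_a)$ and gives a vector $v$. The matrix $vv^T$ satisfies the surviving constraints of row $a$. It satisfies those of every other row $i$ because $v[x_i]=0$. By Lemma 1(b), $\widehat{vv^T}$ minimizes $F_{D_a}$.

**The gap.** Suppose $F_{D_a}(M)\le\min F_{D_a}+2\gamma$. Take $Y$ from Lemma 1(b) and write $e=K\sqrt{2\gamma}$. Each structural constraint has weight at least $1/(2p)$, so it is violated by at most $2pe$.

For $i\ne a$, at least a fraction $((k-t)/l)^t\ge4^{-t}$ of all $t$-subsets lie in $J_i$. Averaging over these subsets gives
$$\frac{t}{|J_i|}\sum_{j\in J_i}Y[x_i,y_j]\le2k\,4^te,\qquad\text{so}\qquad\sum_jC_{ij}Y[x_i,y_j]\le\frac{4k^2\,4^te}{\zeta}.$$
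We have $4^t\le4p^{64}$, and $K$, $1/\zeta$ and $1/\eta$ are polynomial in $p/(\kappa\delta)$. For a sufficiently large absolute constant $c$, the hypotheses of Lemma 2(b) therefore hold, and $e\le\delta/2$. Thus $\|M-\frac12w_aw_a^T\|_F\le\delta$, and $D_a$ has gap $2\gamma$.

**Uniqueness.** Let $D'=D(\operatorname{span}v,\pi')$, where $\pi'$ is uniform on the two constraints forming the equality in (3). Lemma 1(b) with $\gamma=0$ shows that $\widehat{vv^T}$ is the only minimizer of $F_{D'}$.

The map $D\mapsto F_D$ is affine. So for $0<\lambda\le1/2$, the mixture $(1-\lambda)D_a+\lambda D'$ has this unique minimizer, direction $w_a$ and gap $\gamma$. Its mean of $g(\cdot,\theta)$ tends to that of $D_0$ as $\lambda\to0$. ∎

## D Proof of Lemma 3

Let $I=[1,2\Lambda]$. The windows $b_\tau I$ are disjoint subsets of $(0,1]$. We prove the following sublevel estimate by the classical scheme of dividing and differentiating.

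*Claim.* There are a constant $B$ and numbers $c_\epsilon>0$, for $\epsilon>0$, such that for each $\theta$ all but $B$ indices $\tau$ have this property. Every function $f(\xi)=\langle a,G(\theta,\xi b_\tau)\rangle$ is continuous on $I$, and for every $\epsilon$ it satisfies $|f|\ge c_\epsilon\max_I|f|$ outside at most $2^m-1$ intervals of length at most $\epsilon$.

We use induction on $m$, the case $m=0$ being trivial. Apply Lemma 5 to $G_1$, extended by zero. Given $\theta$, discard $\tau$ in any of these cases:

- its window contains a point at which $G(\theta,\cdot)$ is not locally $C^1$;
- its window contains a boundary point of the $\theta$-fiber of one of the covering sets;
- one of the centers $c(\theta)$ lies in $[b_\tau/2,4\Lambda b_\tau]$.

By Lemma 4, the number of discarded indices is bounded independently of $\theta$. Each remaining window lies in one fiber, and $|b-c(\theta)|$ varies on it by a factor of at most $4\Lambda$. So on this window either $G_1\equiv0$, or $G_1$ has no zero and $\max|G_1|\le K_0\min|G_1|$. The constant $K_0$ is independent of $\theta$ and $\tau$.

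If $G_1\equiv0$ on the window, use the induction hypothesis for $(G_2,\dots,G_m)$. Otherwise use it for the definable functions $\partial_b(G_i/G_1)$, $2\le i\le m$, set to zero where undefined. Let $c'_\epsilon$ be the resulting constants. Together these two uses discard boundedly many more indices.

In the second case, put $\tilde f(\xi)=f(\xi)/G_1(\theta,\xi b_\tau)$ and $s=\max_I|\tilde f|$. We may assume $s>0$. If $\max_I|\tilde f'|\le s/(2|I|)$, then $|\tilde f|\ge s/2$ throughout $I$. If not, the induction hypothesis gives
$$|\tilde f'|\ge\frac{c'_\epsilon s}{2|I|}$$
outside $2^{m-1}-1$ intervals of length at most $\epsilon$. Their complement has at most $2^{m-1}$ components, and $\tilde f$ is monotone on each. In each component, the set where $|\tilde f|<\epsilon c'_\epsilon s/(4|I|)$ is an interval of length at most $\epsilon$. This gives at most $2^m-1$ intervals in total. Returning from $\tilde f$ to $f$ loses a factor $K_0$, and the claim follows.

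Take $\epsilon=\Lambda2^{-m-1}$. Each exceptional interval then contains at most one of the $2^m$ nodes $\xi_\nu$, so some node avoids them all. Hence
$$|f(1)|\le A\max_\nu|f(\xi_\nu)|,\qquad A=1/c_\epsilon.$$
The linear functional $(f(\xi_\nu))_\nu\mapsto f(1)$ is therefore well defined on a subspace of $\ell_\infty^{2^m}$ and has norm at most $A$. Extending it by Hahn–Banach gives (5). ∎

## E Proof of Theorem 5

Let $\omega(i,j,b)$ be the constraint $Y[x_i,y_j]\le b$. Its sign vector does not depend on $b$. Put $\Lambda=l/\zeta^2$, and apply Lemma 3 to the $kl$ maps
$$G_{ij}(\theta,b)=\big(g(z_{\omega(i,j,b)},\theta),\,1\big),$$
taking common constants $A$ and $B$. Say that $\theta$ *exposes* $(i,j,b)$ if (5) fails for $G_{ij}$ with $b$ in place of $b_\tau$. This is a definable relation.

**Hidden scales.** Fix $N$ of the values $b_\tau$, all below $\zeta/\Lambda$. By Lemma 6, as $\theta$ varies, the exposed subset of the corresponding $klN$ triples takes $O(N^d)$ values. Each such subset contains at most $B$ triples for each pair $(i,j)$.

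Choose the numbers $\beta_{ij}$ independently and uniformly from these $N$ values. The probability that some $\theta$ exposes more than $d$ of the triples $(i,j,\beta_{ij})$ is at most
$$O(N^d)\binom{kl}{d+1}\Big(\frac BN\Big)^{d+1}=O(1/N).$$
Taking $N$ large, we fix scales $\beta_{ij}$ such that every $\theta$ exposes at most $d$ of these triples.

**The distributions.** Set $C_{ij}=1/(\Lambda\beta_{ij})$. Give weight $1$ to each structural constraint and to each tight constraint $\omega(i,j,\beta_{ij})$. Give weight $A$ to each loose constraint $\omega(i,j,\xi_\nu\beta_{ij})$. Normalize these weights to obtain $\pi_0$, and let $D_0=D(V_C,\pi_0)$.

Let $\mathcal P_{aj}$ consist of the probability vectors on these constraints that vanish on the tight constraint of the pair $(a,j)$ and agree with $\pi_0$ outside the constraints of that pair. Define
$$\mathcal D_a=\{D(V_C,\pi):\pi\in\mathcal P_{aj},\ j\in[l]\}.$$
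By Lemma 1(a), these sets are compact and all supports lie in one finite set.

**Property 1.** Let $\pi\in\mathcal P_{aj}$. Apply Lemma 2(a) with $y=(\Lambda\beta_{aj}/2)e_j$. Among the entries $[x_i,y_{j'}]$ of $vv^T$, only $[x_a,y_j]$ is nonzero. It equals $\Lambda\beta_{aj}/4$, so it satisfies the loose constraints. By Lemma 1(b), $\widehat{vv^T}$ is a minimizer.

The same lemma with $\gamma=0$ shows that every minimizer has the form $\widehat Y$, where $Y\succeq0$ has range in $V_C$ and satisfies all constraints of positive weight. For $i\ne a$, the tight constraints give
$$\sum_{j'}C_{ij'}Y[x_i,y_{j'}]\le l/\Lambda=\zeta^2.$$
Lemma 2(b) now applies.

**Property 2.** Fix $\theta$. At most $d/l<k/2$ rows have all their $l$ triples exposed. In any other row $a$, choose an unexposed triple $(a,j,\beta_{aj})$, with coefficients $c_\nu$ from (5). The last coordinate of $G_{aj}$ gives $\sum_\nu c_\nu=1$.

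In the unnormalized weights, delete the tight constraint of this pair and change the loose weights to $A+c_\nu\ge0$. This preserves the total weight, the matrix $Q$, and the weighted sum of $g(z_\omega,\theta)$. By Lemma 1(a), the resulting member of $\mathcal D_a$ has the required mean. ∎

## F Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put $\rho=3R\cdot2^{-k^2/(16d)}$. There is a $\rho$-net $\Theta\subset B_R$ with at most $2^{k^2/16}$ points. Indeed, the origin suffices if $\rho\ge R$, and otherwise the volume bound gives at most $(3R/\rho)^d$ points. Apply Theorem 4 to $g=(\nabla_\theta\phi,\nabla^2_\theta\phi)$, which has $d+d^2\le p^4/2$ components.

Choose $\theta\in\Theta$ within $\rho$ of a local minimizer of $\Phi_{D_0}$ in $B_R$. It is a $\Gamma\rho$-SOSP of $\Phi_{D_0}$. More than $k/2$ indices $a$ are available at $\theta$, and the $w_a$ are orthonormal. So one of them satisfies
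$$\langle\psi(\theta),w_a\rangle^2\le2/k=16/p.$$
Take the corresponding instance $D$ with $\nu=\Gamma\rho/3$. Then $\theta$ is a $(4\Gamma\rho/3)$-SOSP of $\Phi_D$, and $4\Gamma\rho/3=\varepsilon$. ∎

**Proof of Theorem 2.** Note that $p^2/64-p/8=k(k-1)$. Since $\Phi_D(0)\le\max_z\phi(z,0)$, coercivity gives a bounded open ball $\Theta$ containing the minimizers of all the $\Phi_D$. By Lemma 4, $\phi$ is definable on $\mathcal Z\times\Theta$. So is $g=(\nabla_\theta\phi,\nabla_\theta^2\phi)$, where the Hessian is set to zero if the gradient is not differentiable. Apply Theorem 5. Let $\mathcal Z_0$ be the common finite set, and let $\theta_0$ minimize $\Phi_{D_0}$.

We first find nearby points at which all the Hessians exist, using the argument of Jensen's lemma from the theory of viscosity solutions. For small $\epsilon>0$, let
$$\Psi(\theta)=\Phi_{D_0}(\theta)+\epsilon\|\theta-\theta_0\|^2.$$
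If $\|c\|<\epsilon^2$, then $\Psi(\theta)-\langle c,\theta-\theta_0\rangle$ is larger on the sphere of radius $\epsilon$ about $\theta_0$ than at its center. It therefore has an interior minimizer, at which $\nabla\Psi=c$. The Lipschitz map $\nabla\Psi$ sends the set of these minimizers onto a ball, so this set is not null. By Rademacher's theorem, it contains a point at which every $\nabla\phi(z,\cdot)$ with $z\in\mathcal Z_0$ is differentiable. At that point $\nabla^2\Phi_{D_0}\succeq-2\epsilon I$.

Letting $\epsilon\to0$ gives such points $\theta_j\to\theta_0$. Pass to a subsequence on which the set of indices supplied by Theorem 5 at $\theta_j$ is constant. As before, one such index $a$ has $\langle\psi(\theta_0),w_a\rangle^2\le16/p$. Let $D^{(j)}\in\mathcal D_a$ match the mean of $g(\cdot,\theta_j)$. By compactness we may assume $D^{(j)}\to D\in\mathcal D_a$.

The values $g(z,\theta_j)$ for $z\in\mathcal Z_0$ are bounded, because the gradients are locally Lipschitz. Hence the gradients and Hessians of $\Phi_D$ and $\Phi_{D_0}$ at $\theta_j$ differ by $o(1)$. So $\theta_0$ is an SOSP of $\Phi_D$. ∎

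## G Proof of Theorem 3

(a) The loss $h(z,LL^T)+\frac\kappa2\|L\|_F^2$ is continuous, semialgebraic and coercive. By strong concavity, the maximizer $u$ in (2) is unique and Lipschitz in $M\succeq0$. Thus
$$S(L)=2\nabla F_D(LL^T)=\kappa I-\mathbb E\,uu^T$$
is locally Lipschitz, and $\nabla\Phi_D(L)=S(L)L$. So the formulation is tame.

At an SOSP we have $S(L)L=0$. By convexity it remains to show $S(L)\succeq0$. If $L$ is invertible, then $S(L)=0$. Otherwise take a unit vector $x\in\ker L$, any unit vector $y$, and $H=yx^T$. At the points $L_j\to L$ in the definition of an SOSP,
$$\nabla^2\Phi_D(L_j)[H,H]=y^TS(L_j)y+O(\|L_jx\|).$$
Taking the limit gives $y^TS(L)y\ge0$.

(b) Formula (2) defines a convex, $(p/2)$-Lipschitz function $h(z,\cdot)$ on all symmetric matrices with the Frobenius norm. Convolve it with an isotropic Gaussian of standard deviation $\gamma/(2p^2)$. The resulting convex objective $\widetilde F_D$ satisfies $F_D\le\widetilde F_D\le F_D+\gamma/4$. The first three derivatives of the smoothed loss are bounded by a polynomial in $p/\gamma$.

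Let $\Phi_D(L)=\widetilde F_D(LL^T)$. Its minimizers lie in $B_R$ with $R^2=8p/\kappa$. It is $(R,\Gamma)$-smooth for a polynomial $\Gamma$, which we also take to bound $\|\nabla^2\widetilde F_D\|$.

Let $L\in B_R$ be an $\varepsilon$-SOSP and put $S=2\nabla\widetilde F_D(LL^T)$, so that $\|SL\|_F\le\varepsilon$. Let $\lambda=(-\lambda_{\min}(S))_+$. If $\lambda>0$, a corresponding unit eigenvector $y$ has $\|L^Ty\|\le\varepsilon/\lambda$. Since $L$ is square, some unit vector $x$ has $\|Lx\|\le\varepsilon/\lambda$. The Hessian in direction $yx^T$ gives
$$-\varepsilon\le-\lambda+4\Gamma\varepsilon^2/\lambda^2,\qquad\text{so}\qquad\lambda\le2\max\{\varepsilon,(\Gamma\varepsilon^2)^{1/3}\}.$$
A minimizer $M^*$ of $F_D$ has trace at most $R^2$. By convexity,
$$F_D(LL^T)-F_D(M^*)\le\tfrac\gamma4+\tfrac12\langle S,LL^T-M^*\rangle\le\tfrac\gamma4+\tfrac12(\varepsilon R+\lambda R^2).$$
This is at most $\gamma$ for a suitable inverse-polynomial $\varepsilon$.

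(c) Let $\Sigma=\mathbb E\,zz^T$. Now
$$S=2\nabla F_D(M)=\kappa I-(I+M)^{-1}\Sigma(I+M)^{-1}.$$
If $SM=0$, then $\Sigma$ agrees with $\kappa(I+M)^2$ on the range of $M$. The range and kernel of $M$ are then invariant under $\Sigma$, and $S=\kappa I-\Sigma$ on the kernel. Consequently, the rank of a minimizer equals the number of eigenvalues of $\Sigma$ above $\kappa$. By assumption this number is at most $r$.

If an SOSP $L$ has rank $r$, the range of $LL^T$ accounts for all these eigenvalues, so $S\succeq0$. If $L$ has a nontrivial kernel, the argument of (a) applies. ∎

## H Technical Lemmas

These published results are used only for Theorem 2, through Lemma 3 and Theorem 5.

**Lemma 4** (See [19]). *Bounded subanalytic subsets of Euclidean space are definable. Definable sets are closed under first-order operations, so derivatives of definable functions are definable. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. In a definable family of functions of one real variable, each function is $C^1$ outside a uniformly bounded number of points.*

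**Lemma 5** (Preparation theorem of Parusiński and Lion–Rolin, in the form of [20]). *Let $f:\mathbb R^d\times\mathbb R\to\mathbb R$ be definable. There is a finite cover by definable sets on each of which*
$$f(\theta,b)=a(\theta)\,|b-c(\theta)|^{\rho}\,U(\theta,b),$$
*where $\rho$ is a rational constant, the functions $a,c,U$ are definable, $b\ne c(\theta)$, and $1/2\le U\le2$.*

**Lemma 6** ([21, Theorem 1.1]). *Let $(E_\theta)_{\theta\in\mathbb R^d}$ be a definable family of sets. There is a constant $C_0$ such that, for every set $P$ of $N\ge1$ points, the intersection $P\cap E_\theta$ takes at most $C_0N^d$ values as $\theta$ varies.*
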